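\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\sm}{^{(m)}}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathcal E}
\newcommand{\Pn}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\xb}{\bar x}

\begin{document}
\title{Efficient estimation and testing for multiple regulation\\ of many mixed outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Studies of pleiotropy relate one set of predictors to correlated outcomes that may be binary, ordinal, continuous, or cut off at a detection limit. Agniel, Liao and Cai gave each outcome its own transformation model. In fixed dimension they obtained a sparse estimator with an oracle property and a stepdown test whose familywise error rate tends to zero. Their oracle fits the outcomes one at a time. We determine the semiparametric efficiency bound of the joint model, in which the dependence among outcomes is unspecified and may vary with the predictors, and we construct a sparse estimator that attains it. Neither the transformations nor the dependence need be smooth. The bound can be smaller than the earlier oracle variance by an arbitrarily large factor, even when no coefficient is zero. The accompanying test asymptotically controls the familywise error rate at a prescribed fixed or vanishing level, uniformly over the model and for every degree of multiple regulation. For this guarantee the number of predictors may grow polynomially, and the number of outcomes exponentially, in a power of the sample size.
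\end{abstract}

\section{Introduction}

A genetic variant often acts on several traits, and the list of those traits is evidence about the mechanisms they share. The traits are seldom recorded in the same way. One study may contain a diagnosis, a severity grade, and a laboratory value with a detection limit. Since all are measured on the same subjects they are dependent, usually in a way that the analyst would prefer not to model.

Agniel, Liao and Cai \cite{ALC} call a predictor that is associated with at least $k$ outcomes a $k$-multiple regulator. They model each outcome by a semiparametric transformation model, join the marginal profile likelihoods through the hierarchical lasso \cite{ZZ}, and apply a stepdown test in the style of \cite{RW}. Their main result concerns a fixed distribution with fixed numbers $p$ of predictors and $M$ of outcomes. The estimator is \emph{sparsistent}, meaning that it sets all null effects to zero with probability tending to one, and it has the limit law of an oracle who knows the null effects. As a consequence their test, SMRT, has familywise error rate (FWER) tending to zero for every $k$. Their discussion names two limitations: $p$ and $M$ cannot grow, and the outcomes are combined under working independence, which can lose efficiency.

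Efficient estimation for a single outcome has been studied extensively \cite{MV,ZL,LTZS,HB}. For several outcomes with unspecified dependence, the usual analysis is by working independence \cite{WLW}. Weighted estimating equations improve on it in marginal hazard models \cite{CP,CCY}, but optimize only within a chosen class of weights. Other approaches specify the dependence, as in the latent variable model of \cite{LZEL}, or take parametric margins and a smooth unknown copula \cite{PP}. Recent pleiotropy tests \cite{Ada,BCW} use marginal test statistics as their input. We know of no earlier work that finds or attains the efficiency bound when each margin is a transformation model and the dependence is left free.

We strengthen the result of \cite{ALC} in three ways. First, we give a sparsistent estimator whose limiting covariance is the efficiency bound of the \emph{joint} model with known support. This covariance is never larger than theirs, and the ratio can be arbitrarily small. Second, we prove that $\mathrm{FWER}\le\alpha\{1+o(1)\}$ for a prescribed $\alpha=\alpha_n$, uniformly over the model and over $k$, provided $p^4\log^3(npM/\alpha)\le n^{1-\epsilon_0}$. Third, in fixed dimension we show that the local effect size our test needs is the smallest possible, to first order as $\alpha\to0$.

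Several ingredients are borrowed. Attaining an efficiency bound with a growing family of moment conditions goes back to Chamberlain \cite{Cham}; see also \cite{CF,AC,New}. Our moments are those of distribution regression \cite{CFM}. We combine them as control variates under an $\ell_1$ constraint, following \cite{GR,LPS}. The projection onto sums of functions of single outcomes appears in the problem of known marginal distributions \cite{BRW}. The main additional work is the lower bound. It requires paths of joint distributions whose margins stay exactly in the transformation models, and we construct these without assuming a joint density or a smooth transformation.

Section 2 describes the procedure. Section 3 states its estimation properties and the efficiency bound, and section 4 treats testing. Section 5 computes the gain in an example, and section 6 discusses what remains open. Proofs are in the appendices.

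\section{Overview of the procedure}

We observe $n$ independent copies of $(x,y)$, where $x\in\R^p$ and $y=(y^{(1)},\dots,y^{(M)})$. As in \cite{ALC}, assume that
\begin{equation}\label{model}
P(y\sm\le c\mid x)=g_m\{x\T\beta\sm+h_m(c)\},\qquad c\in\R,\quad m=1,\dots,M.
\end{equation}
The links $g_m$ are known. Each $h_m:\R\to[-\infty,\infty]$ is an unknown nondecreasing right-continuous function, so an outcome may be discrete, continuous, or any mixture of the two. The model says nothing else about the law of $y$ given $x$.

Index coefficients by $a=(j,m)$, write $\A_0=\{a:\beta_a\ne0\}$, and let $H_a$ be the hypothesis $\beta_a=0$. Let $F_m$ be the distribution function of $y\sm$, and put $\xb=(1,x\T)\T$. Choose a level $\alpha=\alpha_n\in(0,1/2]$ and put $\Lambda=\log(npM/\alpha)$. We use the following conditions, with fixed constants $\kappa$ and $\epsilon_0>0$.
\begin{itemize}
\item[(C1)] The links belong to a fixed finite family of twice continuously differentiable distribution functions with $g'>0$ and $g''$ bounded.
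\item[(C2)] We have $\max_j|x_j|\le\kappa$ and $\max_m|x\T\beta\sm|\le\kappa$. The eigenvalues of $E\xb\xb\T$ lie in $[1/\kappa,\kappa]$. Each $F_m$ takes some value in $[1/\kappa,1-1/\kappa]$.
\item[(G)] $p^4\Lambda^3\le n^{1-\epsilon_0}$.
\end{itemize}
Let $\mathcal P_n$ be the class of laws satisfying \eqref{model} and (C2). For one law in fixed dimension, (C2) asks only that $x$ be bounded with nonsingular covariance and that no outcome be constant.

Call a threshold $c$ \emph{interior} for outcome $m$ if $0<F_m(c)<1$. For such $c$ put
\[
\eta_{mc}=x\T\beta\sm+h_m(c),\qquad r_{mc}=\one(y\sm\le c)-g_m(\eta_{mc}),\qquad q_{mc}=g_m'(\eta_{mc}).
\]
For a triple $d=(m,c,w)$, where $w$ is a bounded function of $x$, define
\begin{equation}\label{psi}
\bar w=\frac{E(wq_{mc})}{Eq_{mc}},\qquad \psi_d=(w-\bar w)r_{mc},\qquad D_d=E\{(w-\bar w)q_{mc}x\}.
\end{equation}
We regard $D_d$ as a vector indexed by all coefficients, equal to zero outside block $m$. The estimating function $\psi_d$ has mean zero, and $-D_d$ is its expected derivative in $\beta$. Centering by $\bar w$ makes its expected derivative in $h_m(c)$ vanish.

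\subsection{Estimation}

Split the data into subsamples $0,1,2$ of sizes $n_0,n_0,N$, where $n_0=\lfloor n/\log n\rfloor$ and $N=n-2n_0$. Write $\Pn_0,\Pn_1,\Pn_2$ for their empirical means. Fix a \emph{working support} $\A$, outside of which coefficients are treated as zero.

\emph{Step 1: thresholds.} Let $K_n\to\infty$ be the largest number such that every link has $g'\ge1/\log n$ on $[-2K_n,2K_n]$. For outcome $m$, keep each value $c$ observed in subsample 0 for which
\[
g_m(-K_n)\le\Pn_0\one(y\sm\le c)\le g_m(K_n).
\]
Let the \emph{anchor} $c_m$ be an observed value for which this proportion is nearest to $1/2$. Let $w_1,w_2,\dots$ enumerate the indicators of the orthants $\{x\le t\}$, $t\in\mathbb Q^p$. The dictionary consists of the triples $(m,c,w_i)$ with $c$ kept and $i\le n$.

\emph{Step 2: preliminary fits.} Do the following separately on subsamples $s=1,2$. Solve the binary regression equation
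\[
\Pn_s\,\xb\{\one(y\sm\le c_m)-g_m(\xb\T\theta)\}=0,
\]
and let $\tilde\beta\sm$ be the last $p$ coordinates of the root. For each kept $c$, choose $\tilde h_m(c)$ so that $\tilde r_{mc}=\one(y\sm\le c)-g_m\{x\T\tilde\beta\sm+\tilde h_m(c)\}$ satisfies $\Pn_s\tilde r_{mc}=0$. For $d=(m,c,w)$ in the dictionary, compute the lack-of-fit statistic $S_d=\Pn_s(w\tilde r_{mc})$.

The influence functions of $\tilde\beta\sm$ and $S_d$ will turn out to be
\begin{equation}\label{phi}
\varphi\sm=\text{the last $p$ coordinates of }J_m^{-1}\xb\, r_{mc_m},\qquad z_d=\psi_d-D_d\T\varphi,
\end{equation}
where $J_m=E(\xb\xb\T q_{mc_m})$ and $\varphi$ stacks the $\varphi\sm$. For each coefficient $b\notin\A$, append $S_b=\tilde\beta_b$ and $z_b=\varphi_b$ to the vectors $S$ and $z$. Let $\tilde\varphi,\tilde z$ be the plug-in versions, with fitted parameters and with $\Pn_s$ in place of $E$.

\emph{Step 3: correction.} For $a\in\A$, use subsample 1 to find
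\[
\hat\gamma_a\in\mathop{\rm argmin}_{\|\gamma\|_1\le\log n}\Pn_1(\tilde\varphi_a-\gamma\T\tilde z)^2 .
\]
Then, with the fits from subsample 2, set
\begin{equation}\label{est}
\check\beta_a^{\A}=\tilde\beta_a-\hat\gamma_a\T S,\qquad (\hat\sigma_a^{\A})^2=\Pn_2(\tilde\varphi_a-\hat\gamma_a\T\tilde z)^2+1/\log n .
\end{equation}
The vector $S$ contains statistics from every outcome, so this step uses their dependence without modeling it. We omit the superscript when $\A$ contains all coefficients. If a required root does not exist, we report zero estimates and reject nothing.

\subsection{Multiple regulation testing}\label{proc}

Let $\bar\Phi=1-\Phi$ be the normal tail function, and form the $p$-values $\pi_a=2\bar\Phi(N^{1/2}|\check\beta_a|/\hat\sigma_a)$. To look for $k$-multiple regulators, we use the hold-out scheme of \cite{ALC} with Holm's critical values \cite{Holm}.
\begin{enumerate}
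\item For each predictor, hold out its $k-1$ smallest $p$-values.
\item Examine the remaining $p(M-k+1)$ in increasing order. Reject the current hypothesis if its $p$-value is at most $\alpha$ divided by the number of these hypotheses not yet rejected. Otherwise stop.
\item When a predictor receives its first rejection, also reject its held-out hypotheses.
\end{enumerate}
Ties are broken in a fixed order. Each predictor receives either no rejections or at least $k$.

Let $\hat\A$ be the rejected set for $k=1$. Our sparse estimator is $\hat\beta_a=\check\beta_a^{\hat\A}$ for $a\in\hat\A$, and $\hat\beta_a=0$ otherwise.

\section{Inference about $\hat\beta$}

Let $\A\supseteq\A_0$ and $a\in\A$, and write $e_a$ for a coordinate vector. Using finite sums over all the triples allowed in \eqref{psi}, define
\[
\G_\A(a)=\Big\{\sum_d\gamma_d\psi_d:\Big(\sum_d\gamma_dD_d\Big)_\A=e_a\Big\},\qquad
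\N_\A=\Big\{\sum_d\gamma_d\psi_d:\Big(\sum_d\gamma_dD_d\Big)_\A=0\Big\}.
\]
Each $\varphi_b$ is itself of the form $\psi_d$, with $D_d=e_b$. Hence $\G_\A(a)=\varphi_a+\N_\A$, and every coordinate of $z$ lies in $\N_\A$.

Let $f_a^\A$ be the element of smallest $L^2(P)$ norm in the closure of $\G_\A(a)$. It is orthogonal to $\N_\A$. Put
\[
V_\A=\big(Ef_a^\A f_b^\A\big)_{a,b\in\A}.
\]
These definitions also make sense for countably many outcomes.

\subsection{Asymptotic theory}

\begin{theorem}\label{t1}
Assume (C1), (C2) and (G).
\begin{enumerate}
\item[(i)] Uniformly over $\mathcal P_n$, we have $P(\hat\A\not\subseteq\A_0)\le\alpha\{1+o(1)\}$. There is a constant $C$ such that, with probability tending uniformly to one, $\hat\A$ contains every $a$ with $|\beta_a|\ge C(\Lambda/n)^{1/2}$.
\item[(ii)] Let $p$ be fixed. Let $P$ be a fixed law with $M_\infty\le\infty$ outcomes, of which the first $M_n\uparrow M_\infty$ are observed. For every fixed $\A\supseteq\A_0$ and $a\in\A$,
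\[
n^{1/2}(\check\beta_a^\A-\beta_a)=n^{-1/2}\sum_{i=1}^nf_a^\A(x_i,y_i)+o_p(1),\qquad (\hat\sigma_a^\A)^2\to_p(V_\A)_{aa}.
\]
\item[(iii)] In (ii), suppose also that $\alpha\to0$ and that $(n/\Lambda)^{1/2}\min|\beta_a|\to\infty$, the minimum being over nonzero coefficients of observed outcomes. Then $\hat\A$ is exactly the set of those coefficients with probability tending to one, and
\[
n^{1/2}(\hat\beta-\beta)_{\A_0}\rightsquigarrow N(0,V_{\A_0})
\]
in the sense of finite-dimensional distributions.
\end{enumerate}
\end{theorem}

The condition on $\min|\beta_a|$ is automatic when $M_\infty$ is finite. Any other consistent selector may replace $\hat\A$ in (iii). Like every oracle property, (iii) is a pointwise statement; our tests do not rely on it.

\subsection{The efficiency bound}

The lower bound uses two further conditions.
\begin{itemize}
\item[(C3)] For some $C$, every link satisfies, for all $t\ge0$,
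\[
\int_t^\infty\frac{(g'')^2}{g'}\le C\frac{g'(t)^2}{1-g(t)},\qquad \int_{-\infty}^{-t}\frac{(g'')^2}{g'}\le C\frac{g'(-t)^2}{g(-t)}.
\]
\item[(C4)] For some $C$, all square-integrable functions $u_m(x,y\sm)$ with $E(u_m\mid x)=0$ satisfy $\sum_mEu_m^2\le C\,E(\sum_mu_m)^2$.
\end{itemize}
The logit, probit and complementary log-log links satisfy (C3). Condition (C4) says that no function of one outcome is almost a sum of functions of the others. It holds, for example, under any Gaussian copula whose correlation matrix, which may depend on $x$, has eigenvalues bounded away from zero. Appendix A checks these claims.

\begin{theorem}\label{t2}
Fix $p$, $M<\infty$, and a law $P$ satisfying \eqref{model} and (C1)--(C4). Let $\A\supseteq\A_0$. There is a linear space $\mathcal T_\A\subset L^2(P)$ with the following properties.
\begin{enumerate}
\item[(i)] Each $s\in\mathcal T_\A$ is the score of a path $t\mapsto P_t$ through $P$ that is differentiable in quadratic mean. The path lies in model \eqref{model}, has $\beta_b(P_t)=0$ for $b\notin\A$, and has $\beta_a(P_t)=\beta_a+tE(f_a^\A s)$ for $a\in\A$.
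\item[(ii)] Each $f_a^\A$ lies in the closure of $\mathcal T_\A$.
\end{enumerate}
Consequently $f_a^\A$ is the efficient influence function of $\beta_a$ when the coefficients outside $\A$ are known to vanish. The limit law of any estimator of $\beta_\A$ that is regular along these paths is $N(0,V_\A)$ convolved with another law. The estimator $\check\beta^\A$ is regular along them and has limit law $N(0,V_\A)$.
\end{theorem}

The paths keep $h_m$ smooth if it is smooth under $P$. The bound therefore also applies in the narrower model of \cite{ALC}.

To compare the two oracle properties, let $f_a^\circ$ be the smallest element of the closure of $\G_{\A_0}(a)$ when only the outcome belonging to $a$ may be used. By Theorem \ref{t2} with $M=1$, this is the efficient influence function in the single-outcome model. Under the assumptions of \cite{ALC} the marginal profile scores are efficient, so their oracle covariance is $V^\circ=\mathrm{cov}(f^\circ)$. Since $f_a^\circ-f_a^{\A_0}$ lies in the closure of $\N_{\A_0}$,
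\begin{equation}\label{gain}
V^\circ-V_{\A_0}=\mathrm{cov}(f^\circ-f^{\A_0})\succeq0 .
\end{equation}
Equality holds exactly when every $f_a^\circ$ is orthogonal to $\N_{\A_0}$. This is the case when the outcomes are independent given $x$.

\section{Testing}

\subsection{Error control}

For $k>1$, a held-out hypothesis can be rejected falsely because another hypothesis is rejected correctly. This is called a type I error by implication in \cite{ALC}, where it is removed in the limit by sparsistency. The next result counts these errors within the level $\alpha$, so it needs no lower bound on the nonzero effects.

\begin{theorem}\label{t3}
Under (C1), (C2) and (G), the procedure of section \ref{proc} satisfies
\[
\sup_{P\in\mathcal P_n}\ \max_{1\le k\le M}\ P(\text{some true }H_a\text{ is rejected})\le\alpha\{1+o(1)\}.
\]
The same bound holds for SMRT applied to $\hat\beta$, for any $k$, any nonnegative reference distribution, and any choice of its quantile.
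\end{theorem}

Taking $\alpha\to0$ gives the vanishing FWER of \cite{ALC}, now uniformly and with a prescribed rate. For fixed $p$ and $\alpha$, condition (G) allows $\log M$ to be as large as $n^{1/3-\epsilon}$, whatever the dependence among outcomes.

\subsection{Power}

\begin{theorem}\label{t4}
Fix $p$, $M$, $\alpha$, and a law $P$ satisfying \eqref{model} and (C1)--(C4), with $\beta_a=0$. Take $\A$ to contain all coefficients, and let $\sigma^2=(V_\A)_{aa}$. Then $\sigma>0$. Let $\tau>0$, and consider the paths of Theorem \ref{t2} that have $\beta_a(P_t)=t$.
\begin{enumerate}
\item[(i)] Suppose the predictor of $a$ has at least $k-1$ nonzero coefficients under $P$. Along every such path, our procedure rejects $H_a$ under $P_{\tau/\sqrt n}$ with probability at least
\[
\Phi\big\{\tau/\sigma-\bar\Phi^{-1}(\alpha/(2pM))\big\}-o(1).
\]
\item[(ii)] For each $\epsilon>0$ there is such a path along which every procedure with $\limsup\mathrm{FWER}\le\alpha$ at $P$ rejects $H_a$ under $P_{\tau/\sqrt n}$ with probability at most
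\[
\Phi\big\{\tau/\sigma+\epsilon-\bar\Phi^{-1}(\alpha)\big\}+o(1).
\]
\end{enumerate}
\end{theorem}

The ratio of the two normal quantiles tends to one as $\alpha\to0$. Thus, for any fixed target power, no valid procedure detects local effects smaller than ours by a fixed factor as $\alpha\to0$.

\section{A rare binary outcome with a continuous marker}

Take $p=1$, $M=2$, logit links, and a bounded $x$ with mean 0 and variance 1. Independently of $x$, let $U$ be uniform on $(0,1)$. Let $U'=U$ with probability $\rho<1$, and otherwise let $U'$ be an independent uniform variable. Define
\[
y^{(1)}=\one\{\mathrm{logit}(U')>\mathrm{logit}(\vartheta)+tx\},\qquad y^{(2)}=\mathrm{logit}(U)-tx .
\]
Model \eqref{model} holds with $\beta^{(1)}=\beta^{(2)}=t$, and (C4) holds by appendix A. We estimate $\beta^{(1)}$ without assuming anything about $\beta^{(2)}$.

First let $t=0$, and put $B=\one(y^{(1)}=0)$ and $v=\vartheta(1-\vartheta)$. Logistic regression has influence function $\varphi_1=x(B-\vartheta)/v$ and variance $1/v$.

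For the second outcome, the functions $\psi_d$ have the form $w(x)\{\one(U\le u)-u\}$ with $Ew=0$. Their derivatives are $D_d=u(1-u)E(wx)=E\{\psi_d\,x(1-2U)\}$. It follows that the closure of $\N_\A$ is the orthogonal sum of two parts. One is generated by products $w(x)\zeta(y\sm)$ with $w\perp1,x$, and is orthogonal to $\varphi_1$. The other consists of the functions $x\zeta(U)$ with $\zeta\perp1,U$. The projection of $\varphi_1$ onto this second part is
\[
x\big[\rho\{\one(U\le\vartheta)-\vartheta\}/v-3\rho(1-2U)\big],
\]
whose variance is $\rho^2/v-3\rho^2$. Therefore
\begin{equation}\label{ratio}
\frac{\text{efficient variance}}{\text{marginal variance}}=1-\rho^2+3\rho^2\vartheta(1-\vartheta).
\end{equation}
For $\vartheta=0.05$ and $\rho=0.9$ the ratio is about $0.31$, so the efficient test needs less than a third of the sample required by the marginal test. The ratio tends to zero as $\rho\to1$ and $\vartheta\to0$.

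The gain persists when both coefficients are nonzero. The marginal variance is continuous in $t$, and so is the variance of any fixed finite combination $\varphi_1-\sum\gamma_dz_d$. Hence the upper limit of the ratio as $t\to0$ is at most \eqref{ratio}. For $t\ne0$ the oracle of \cite{ALC} is the marginal fit, so its variance can exceed ours by an arbitrarily large factor. A weighted least squares recombination of the marginal estimates would gain nothing here, because $\beta$ is unrestricted.

\section{Discussion}

Correlation among mixed outcomes can be used fully without being modeled. The gain comes from the marginal models themselves: sampling noise in the lack-of-fit statistics of one outcome predicts sampling noise in the estimates for another. For the same reason, a wrong model for one outcome can bias the estimates for another, which does not happen with separate fits. An outcome whose model is in doubt should be left out of the dictionary used for the others.

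The lower bound is proved for fixed $p$ and finite $M$. With infinitely many outcomes, the variance in Theorem \ref{t1} is the decreasing limit of the finite-$M$ variances, but we have not shown that no estimator can do better. Efficiency holds at each fixed law, whereas error control is uniform. We assume bounded predictors, and we cover fixed detection limits but not random censoring. Finally, the sample sizes and tuning constants in section 2 were chosen for the proofs, and we have not studied their finite-sample performance.

\appendix
\section{Conventions and regularity conditions}

Constants $C$ may change from line to line. In appendices B and D.1--D.2, constants and $o(1)$ terms depend only on $\kappa$, $\epsilon_0$ and the family of links, except where $P$ is fixed. For a function, $\|\cdot\|$ is the $L^2(P)$ norm, with any estimated quantities held fixed. Condition (C1) implies that $g'$ is bounded and vanishes at infinity.

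In (C3), both sides are of order $e^{-t}$ for the logit link, and of order $te^{-t^2/2}$ for the probit link, as $t\to\infty$. For the complementary log-log link they are of order $e^{2t}\exp(-e^t)$ on the right and $e^{-t}$ on the left. Continuity then gives (C3) for all $t\ge0$.

Condition (C4) is immediate if the law of $y$ given $x$ is at least $c>0$ times the product of its margins. This covers section 5, with $c=1-\rho$.

For a Gaussian copula with correlation matrix $R(x)\succeq cI$, expand each $u_m$ in normalized Hermite polynomials of its latent normal variable. If $\mathbf u_i\in\R^M$ collects the coefficients of degree $i$, then
\[
E\Big\{\Big(\sum_mu_m\Big)^2\Bigm| x\Big\}=\sum_{i\ge1}\mathbf u_i\T R^{\circ i}\mathbf u_i\ge c\sum_{i\ge1}\|\mathbf u_i\|^2 ,
\]
where $\circ$ denotes the entrywise product. The inequality holds because $R^{\circ i}-cI=(R-cI)\circ R^{\circ(i-1)}\succeq0$ by Schur's theorem.

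\section{Proof of sparsistency and asymptotic normality}

\subsection{A uniform expansion}

Put $\delta=(\Lambda/n_0)^{1/2}$. By (G), $p^2\delta$ is at most a fixed negative power of $n$ for large $n$. Write $f_{a,n}=\varphi_a-\hat\gamma_a\T z$, which depends only on subsamples 0 and 1.

\begin{lemma}\label{l1}
For large $n$ there are events $\E\subseteq\E'$, with $\E'$ determined by subsamples 0 and 1 and $P(\E^c)\le C\alpha/n$, such that the following hold for all $\A\supseteq\A_0$ and $a\in\A$. On $\E'$, we have $f_{a,n}\in\G_\A(a)$, $|f_{a,n}|\le Cp^{1/2}\log n$, and
\begin{equation}\label{risk}
\|f_{a,n}\|^2\le\min_{\|\gamma\|_1\le\log n}\|\varphi_a-\gamma\T z\|^2+o(1)\le C .
\end{equation}
On $\E$, we have $\Pn_2f_{a,n}^2=\|f_{a,n}\|^2+o(1)$ and
\begin{align}
|\check\beta_a^\A-\beta_a-\Pn_2f_{a,n}|&\le Cp^2\delta^2\log^3n,\label{lin}\\
|\hat\sigma_a^\A-(\Pn_2f_{a,n}^2+1/\log n)^{1/2}|&\le Cp^{3/2}\delta\log^3n.\label{sd}
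\end{align}
\end{lemma}

\begin{proof}
\emph{Thresholds.} By the Dvoretzky--Kiefer--Wolfowitz inequality, outside an event of probability $C\alpha/n$, every empirical distribution function in subsample 0 is uniformly within $C\delta$ of its $F_m$. Condition on such a subsample. Note that
\[
g_m\{h_m(c)-\kappa\}\le F_m(c)\le g_m\{h_m(c)+\kappa\}.
\]
The anchors have $F_m(c_m)\in[1/(2\kappa),1-1/(2\kappa)]$. So $h_m(c_m)$ is bounded, and the eigenvalues of $J_m$ are bounded above and away from zero.

Every kept threshold has $g_m(-K_n-1)\le F_m(c)\le g_m(K_n+1)$. Hence $|\eta_{mc}|\le K_n+1+2\kappa\le2K_n-2$, and $g_m'\ge1/\log n$ within distance 2 of $\eta_{mc}$.

For dictionary triples, $0\le w,\bar w\le1$ and $\|D_d\|\le C$. Also $\|\varphi_a\|\le C$, and $|\varphi_a|,|z_d|\le Cp^{1/2}$.

\emph{Concentration.} Apply Hoeffding's inequality on subsamples $s=1,2$ to the coordinates of
\[
\xb\xb\T,\quad \xb r_{mc_m},\quad \xb\xb\T q_{mc_m},\quad r_{mc},\quad q_{mc}\xb,\quad wq_{mc}\xb,
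\]
and to all products of two of the functions $\varphi_a,z_d$. There are at most $Ce^{4\Lambda}$ functions. Outside probability $C\alpha/n$, their empirical means are within $C\delta$ of their expectations, or within $Cp\delta$ for the products. Let $\E'$ impose this for $s=1$, and let $\E$ impose it for both subsamples. In particular, $\Pn_s\xb\xb\T\preceq CI$.

\emph{The anchor fit.} Its equation sets the gradient of a convex function to zero. At the true value $\theta_0$ the gradient has norm at most $Cp^{1/2}\delta$. The Hessian at $\theta$ differs from $J_m$ in operator norm by at most $C(p\delta+p^{1/2}\|\theta-\theta_0\|)$. Convexity gives a unique root within $Cp^{1/2}\delta$ of $\theta_0$. The mean value theorem then gives
\begin{equation}\label{anchor}
\|\tilde\beta\sm-\beta\sm-\Pn_s\varphi\sm\|\le Cp^{3/2}\delta^2,\qquad |x\T(\tilde\beta\sm-\beta\sm)|\le Cp\delta .
\end{equation}

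\emph{The lack-of-fit statistics.} The map $h\mapsto\Pn_sg_m(x\T\tilde\beta\sm+h)$ has derivative at least $1/\log n$ within distance 1 of $h_m(c)$. Its value at $h_m(c)$ is within $Cp\delta$ of $\Pn_s\one(y\sm\le c)$. Thus $|\tilde h_m(c)-h_m(c)|\le Cp\delta\log n$.

Since $\Pn_s\tilde r_{mc}=0$, we may write $S_d=\Pn_s\{(w-\bar w)\tilde r_{mc}\}$. A Taylor expansion gives
\begin{align*}
S_d={}&\Pn_s\psi_d-\Pn_s\{(w-\bar w)q_{mc}\}\{\tilde h_m(c)-h_m(c)\}\\
&-\Pn_s\{(w-\bar w)q_{mc}x\}\T(\tilde\beta\sm-\beta\sm)+O(p^2\delta^2\log^2n).
\end{align*}
The coefficient of $\tilde h_m(c)-h_m(c)$ is $O(\delta)$, by the definition of $\bar w$. The vector multiplying $\tilde\beta\sm-\beta\sm$ is within $Cp^{1/2}\delta$ of $D_d$. With \eqref{anchor}, we obtain
\[
S_d=\Pn_sz_d+O(p^2\delta^2\log^2n).
\]
The same holds for the appended coordinates, because $\beta_b=0$ for $b\notin\A$. The constraint $\|\hat\gamma_a\|_1\le\log n$ now gives \eqref{lin}.

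\emph{Plug-in errors.} Since $Eq_{mc}\ge1/\log n$, the plug-in errors in $\bar w$, in $\psi_d$, and in $D_d$ (in Euclidean norm) are $O(p\delta\log^2n)$. The error in $J_m^{-1}$ is $O(p\delta)$. It follows that every coordinate of $\tilde\varphi-\varphi$ and $\tilde z-z$ is uniformly $O(p^{3/2}\delta\log^2n)$. The triangle inequality in $L^2(\Pn_2)$ gives \eqref{sd}. Moreover,
\[
\sup_{\|\gamma\|_1\le\log n}\big|\Pn_s(\tilde\varphi_a-\gamma\T\tilde z)^2-\|\varphi_a-\gamma\T z\|^2\big|\le Cp^2\delta\log^4n=o(1),
\]
and the same bound holds without the tildes. For $s=1$ this yields \eqref{risk}, where the last bound comes from $\gamma=0$. For $s=2$ it yields the claim about $\Pn_2f_{a,n}^2$.
\end{proof}

\subsection{Asymptotic normality}

We prove Theorem \ref{t1}(ii). Write $f_a=f_a^\A$ and fix $\epsilon>0$. Choose a finite sum $f=\sum\gamma_d\psi_d$ in $\G_\A(a)$ with $\|f\|\le\|f_a\|+\epsilon$. We approximate it from the dictionary.

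Both $\psi_d$ and $D_d$ are linear and $L^2$-continuous in $w$, and the orthant indicators have dense span. So each $w$ can be replaced by a finite combination of the $w_i$ with arbitrarily small error.

Next replace each threshold $c$ by the largest value $c'\le c$ observed in subsample 0. On $\E'$ we have $F_m(c)-F_m(c')\le C\delta$. The map $h\mapsto Eg_m(x\T\beta\sm+h)$ is continuous and strictly increasing, so $h_m(c')\to h_m(c)$. Thus $\psi_d$ and $D_d$ change by $o(1)$, and $c'$ is kept for large $n$.

We obtain a dictionary sum $f'=\sum\gamma'_d\psi_d$, with $\|\gamma'\|_1$ bounded in $n$, such that for large $n$
\[
\|f'-f\|\le\epsilon,\qquad \|D'_\A-e_a\|_1\le\epsilon,\qquad\text{where }D'=\sum\gamma'_dD_d .
\]
The function
\[
\varphi_a+\sum_d\gamma'_dz_d+\sum_{b\notin\A}D'_b\varphi_b=f'+\varphi_a-\sum_{b\in\A}D'_b\varphi_b
\]
is eventually admissible in \eqref{risk}, and its norm is at most $\|f_a\|+C\epsilon$. Since $\epsilon$ is arbitrary and $f_{a,n}\in\G_\A(a)$, we conclude that $\|f_{a,n}\|\to_p\|f_a\|$. By orthogonality,
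\[
\|f_{a,n}-f_a\|^2=\|f_{a,n}\|^2-\|f_a\|^2\to_p0 .
\]

Chebyshev's inequality, conditional on subsamples 0 and 1, gives $N^{1/2}\Pn_2(f_{a,n}-f_a)=o_p(1)$. The remainder in \eqref{lin} is $o(n^{-1/2})$ by (G), and $N/n\to1$. This proves the expansion. Convergence of $\hat\sigma_a^\A$ follows from Lemma \ref{l1}.

\subsection{Sparsistency}

The first claim of Theorem \ref{t1}(i) is the case $k=1$ of the error bound in appendix D.2. That bound uses only Lemma \ref{l1} from this appendix.

For the second claim, apply Bernstein's inequality to $\Pn_2f_{a,n}$ conditionally on subsamples 0 and 1, on the event $\E'$. A union bound and \eqref{lin} give
\[
\max_a|\check\beta_a-\beta_a|\le C(\Lambda/n)^{1/2},\qquad\max_a\hat\sigma_a\le C,
\]
with probability tending uniformly to one. Holm's procedure rejects every $\pi_a\le\alpha/(pM)$, and $\bar\Phi^{-1}\{\alpha/(2pM)\}\le(2\Lambda)^{1/2}$. This proves the claim.

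Under the assumptions of (iii), part (i) shows that $\hat\A$ is the true support with probability tending to one. On that event $\hat\beta$ agrees with $\check\beta^{\A_0}$, so (ii) and the central limit theorem apply.

\section{Proof of the efficiency bound}

Throughout this appendix $P$, $p$ and $M$ are fixed. Let $\mathcal H=\{s\in L^2(P):E(s\mid x)=0\}$, and let $\mathcal H_m$ be its subspace of functions of $(x,y\sm)$. Define $\Pi:\mathcal H\to\bigoplus_m\mathcal H_m$ by
\[
\Pi s=\big(E(s\mid x,y\sm)\big)_{m\le M}.
\]
Its adjoint is $\Pi^*(u_1,\dots,u_M)=\sum u_m$. By (C4), $\Pi\Pi^*$ is invertible. Hence $\Pi^+=\Pi^*(\Pi\Pi^*)^{-1}$ is a bounded right inverse of $\Pi$.

We abbreviate ``differentiable in quadratic mean'' to DQM. The proof first describes paths for one outcome, then joins them, and finally identifies $f_a^\A$ as a limit of their scores.

\subsection{Paths for one outcome}

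Fix $m$ and drop it from the notation. Represent the law of $(x,y)$ by a latent variable $Z$ with conditional density $q_x(z)=g'(x\T\beta+z)$, setting $y=\inf\{c:h(c)\ge Z\}$. Then $\{y\le c\}=\{Z\le h(c)\}$.

Let $\mathcal U$ be the space of smooth functions on $\R$ with compactly supported derivative. For $u\in\mathcal U$, $b\in\R^p$ and small $t$, give $Z$ the conditional distribution function
\[
g\{x\T(\beta+tb)+z+tu(z)\}.
\]
Then $y$ follows model \eqref{model} with parameters $\beta+tb$ and $h+tu\circ h$. The latent score at $t=0$ is
\[
\chi_{b,u}=u'(Z)+\{u(Z)+x\T b\}\,(g''/g')(x\T\beta+Z).
\]
The square root of the latent density is continuously differentiable in $t$. Its Fisher information is finite and continuous in $t$, by a change of variable and dominated convergence, since (C3) gives $\int(g'')^2/g'<\infty$. These two properties imply DQM \cite[Lemma 7.6]{vdV}.

Passing to a statistic preserves DQM and replaces the score by its conditional expectation \cite[Proposition A.5.5]{BKRW}. So the path for $(x,y)$ is DQM with score $\zeta(b,u)=E(\chi_{b,u}\mid x,y)$. It is absolutely continuous with respect to the original law and leaves the law of $x$ unchanged.

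Now $\chi_{b,u}q_x$ is the derivative in $z$ of $(u+x\T b)q_x$. Integrating gives
\begin{equation}\label{partial}
E\{\zeta(b,u)\one(y\le c)\mid x\}=q_x\{h(c)\}\,[u\{h(c)\}+x\T b]
\end{equation}
for interior $c$. The definition of $\zeta(b,u)$ and identity \eqref{partial} remain valid when $u$ is absolutely continuous with compactly supported $u'\in L^2(\R)$. The next lemma is a converse to \eqref{partial}.

\begin{lemma}\label{l2}
Let $\zeta\in\mathcal H_m$ and $b\in\R^p$. Suppose that for every interior $c$ there is a constant $u_c$ such that
\[
E\{\zeta\one(y\le c)\mid x\}=q_x\{h(c)\}(u_c+x\T b)\quad\text{almost surely}.
\]
Then $\zeta$ lies in the closure of $\{\zeta(b,u):u\in\mathcal U\}$.
\end{lemma}

\begin{proof}
Subtracting $\zeta(b,0)$ reduces the claim to $b=0$. Let $\mathcal Z$ be the set of values $h(c)$ at rational interior $c$. Choose $x_0$ at which the hypothesis holds for all these $c$ and at which $\zeta(x_0,\cdot)$ is square integrable. Define
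\[
u_0(z)=E\{\zeta\one(Z\le z)\mid x_0\}/q_{x_0}(z).
\]
This function is locally absolutely continuous, its derivative is locally square integrable, and $u_0\{h(c)\}=u_c$ at rational interior $c$.

Take $z^-<z^+$, tending to $-\infty$ and $+\infty$. On a side where $\mathcal Z$ is unbounded, choose the endpoint in $\mathcal Z$. On a side where it is bounded, choose the endpoint beyond $\mathcal Z$. Let $u_*$ equal $u_0$ on $[z^-,z^+]$ and be constant on each remaining half-line, and put $\zeta_*=\zeta(0,u_*)$.

Let $O$ be the event $\{z^-<Z\le z^+\}$, with the inequality omitted on any side where $\mathcal Z$ is bounded. This event is determined by $y$. By \eqref{partial}, the functions $\zeta_*\one_O$ and $\zeta\one_O$ have the same conditional integral over $\{y\le c\}$ for every rational $c$. They are therefore equal almost surely.

If $\mathcal Z$ is unbounded above, then for large $z^+$ we have
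\begin{align*}
E\{\zeta_*^2\one(Z>z^+)\}
&\le u_0(z^+)^2\,E\int_{x\T\beta+z^+}^\infty\frac{(g'')^2}{g'}
\le C\,E\frac{u_0(z^+)^2q_x(z^+)^2}{P(Z>z^+\mid x)}\\
&=C\,E\frac{[E\{\zeta\one(Z>z^+)\mid x\}]^2}{P(Z>z^+\mid x)}
\le C\,E\{\zeta^2\one(Z>z^+)\}.
\end{align*}
The four steps use Jensen's inequality, (C3), the hypothesis, and the Cauchy--Schwarz inequality. The last expression tends to zero. The lower tail is treated in the same way, so $\zeta_*\to\zeta$ in $L^2$.

Finally, for fixed endpoints, approximate $u_*'$ in $L^2(\R)$ by smooth functions supported in a common compact interval. Their primitives, with the same value as $u_*$ at $-\infty$, converge uniformly to $u_*$. The corresponding latent scores converge in $L^2$, and hence so do the observed scores.
\end{proof}

\subsection{Joining the marginal paths}

\begin{lemma}\label{l3}
For each $m$, let $Q_{m,t}$ be a DQM path of laws of $(x,y\sm)$ through the margin of $P$, with score $\zeta_m$. Suppose it is absolutely continuous with respect to that margin and leaves the law of $x$ unchanged. If $s\in\mathcal H$ and $\Pi s=(\zeta_m)$, there is a DQM path $P_t$ through $P$ with score $s$ whose margins are exactly the $Q_{m,t}$.
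\end{lemma}

\begin{proof}
We first match the margins up to $o(t^2)$ in total variation, and then remove the discrepancy.

Let $L_m$ be the density of $Q_{m,t}$ relative to the margin of $P$. DQM says that $2(L_m^{1/2}-1)/t\to\zeta_m$ in $L^2$. Therefore
\[
v_m=t^{-1}(L_m-1)\one(L_m\le2)\to\zeta_m\quad\text{in }L^2 .
\]
On $\{L_m>2\}$ we have $L_m-1\le C(L_m^{1/2}-1)^2$, so uniform integrability gives $E|L_m-1-tv_m|=o(t^2)$. Since $E(L_m\mid x)=1$, both conclusions remain true after we replace $v_m$ by $v_m-E(v_m\mid x)\in\mathcal H_m$.

Put $s_t=s+\Pi^+\{(v_m-\zeta_m)_m\}$. Then $s_t\to s$ in $L^2$ and $\Pi s_t=(v_m)$. Let $\nu$ be the measure with density $(1+ts_t)_+$ relative to $P$. Taking the positive part changes the density in $L^1$ by at most
\[
t^2E\{s_t^2\one(|ts_t|>1)\}=o(t^2).
\]
So the $(x,y\sm)$-margin of $\nu$ has a density $L_m'$ with $E|L_m'-L_m|=o(t^2)$.

Obtain $\nu'$ by multiplying $\nu$ by $\prod_m\min(1,L_m/L_m')$, with the factor taken as 1 where $L_m'=0$. This removes mass at most $\sum_mE(L_m'-L_m)_+=o(t^2)$. The $m$th margin $\nu'_m$ is now at most $Q_{m,t}$.

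The deficits $Q_{m,t}-\nu'_m$ are nonnegative measures. They have the same $x$-margin $\lambda$, of total mass $o(t^2)$. Disintegrate them as $\lambda(dx)\lambda_m(dy\sm\mid x)$, and set
\[
P_t=\nu'+\lambda(dx)\prod_m\lambda_m(dy\sm\mid x).
\]
This is a probability measure with the required margins. It is within $o(t^2)$ of $\nu$ in total variation, and hence within $o(t)$ in Hellinger distance.

Finally, $|(1+v)_+^{1/2}-1-v/2|\le C\min(v^2,|v|)$ for real $v$. It follows that $\|(1+ts_t)_+^{1/2}-1-ts/2\|=o(t)$. Thus $P_t$ is DQM with score $s$.
\end{proof}

\subsection{Identification of the bound}

Let $\mathcal T_\A$ consist of the $s\in\mathcal H$ such that $\Pi s=(\zeta_m(b\sm,u_m))_m$ for some $u_m\in\mathcal U$ and some vector $b$ vanishing outside $\A$. This is a linear space.

By Lemma \ref{l3}, each such $s$ is the score of a path in the model with coefficients $\beta+tb$. From \eqref{partial} and the definition of $\bar w$, we have $E(\psi_ds)=D_d\T b$. Hence $E(fs)=b_a$ for every $f\in\G_\A(a)$, and by continuity for $f=f_a^\A$. This proves (i).

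For (ii), let $f=f_a^\A$, which lies in $\mathcal H$. Put $b=E(\varphi f)$, where $\varphi$ is formed from any fixed interior anchors. Recall that $f\perp\N_\A$. The space $\N_\A$ contains the coordinates of $\varphi$ outside $\A$, so $b$ vanishes there. It also contains every $\psi_d-D_d\T\varphi$, so $E(\psi_df)=D_d\T b$ for all $d$.

Fix $m$ and an interior $c$, and put $\Delta(x)=E(fr_{mc}\mid x)-q_{mc}x\T b\sm$. The last identity says that $E\{(w-\bar w)\Delta\}=0$ for every bounded $w$. Equivalently,
\[
\Delta=q_{mc}\,E\Delta/Eq_{mc}\quad\text{almost surely}.
\]
Thus $\zeta_m=E(f\mid x,y\sm)$ satisfies the hypothesis of Lemma \ref{l2}. Choose $u_m\in\mathcal U$ with $\zeta_m(b\sm,u_m)$ arbitrarily close to $\zeta_m$. Then
\[
f+\Pi^+\{(\zeta_m(b\sm,u_m)-\zeta_m)_m\}
\]
belongs to $\mathcal T_\A$ and is arbitrarily close to $f$. This proves (ii).

The convolution theorem \cite[Theorem 25.20]{vdV} states that, for a linear tangent set, a regular estimator has a limit law equal to a centered normal law convolved with another law. The normal covariance is that of the gradients lying in the closure of the tangent set. By (i) and (ii), this covariance is $V_\A$. Regularity of $\check\beta^\A$ follows from Theorem \ref{t1}(ii), part (i), and Le Cam's third lemma.

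\section{Testing}

\subsection{Accuracy of the $p$-values}

We show that, uniformly over $P\in\mathcal P_n$, true hypotheses $H_a$, and $t\in[\alpha/(pM),\alpha]$,
\begin{equation}\label{pval}
P(\{\pi_a\le t\}\cap\E)\le t\{1+o(1)\}.
\end{equation}

We use the following theorem of Jing, Shao and Wang \cite{JSW}. Let $X_1,\dots,X_N$ be independent and identically distributed with mean zero, and put $\varrho=E|X_1|^3/\{N^{1/2}(EX_1^2)^{3/2}\}$. Then
\[
P\Big\{\sum X_i\ge u\Big(\sum X_i^2\Big)^{1/2}\Big\}=\bar\Phi(u)\,[1+O\{(1+u)^3\varrho\}],\qquad 0\le u\le\varrho^{-1/3},
\]
with an absolute constant in the remainder.

Put $u=\bar\Phi^{-1}(t/2)$, so that $0.67\le u\le(2\Lambda)^{1/2}$. Put $\omega=p^2\Lambda n^{-1/2}\log^5n$. By \eqref{lin} and \eqref{sd}, the event in \eqref{pval} implies
\begin{equation}\label{self}
N^{1/2}|\Pn_2f_{a,n}|\ge u'(\Pn_2f_{a,n}^2+1/\log n)^{1/2},\qquad u'=u-C\omega .
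\end{equation}
Condition (G) gives $\omega\Lambda^{1/2}\to0$, so $\bar\Phi(u')=\bar\Phi(u)\{1+o(1)\}$.

Condition on subsamples 0 and 1, on the event $\E'$. If $\|f_{a,n}\|\ge1/\log n$, then $\varrho\le C(p/n)^{1/2}\log^2n$ for $X_1=f_{a,n}$, and $(1+u)^3\varrho\to0$. The quoted theorem bounds the probability of \eqref{self} by $2\bar\Phi(u')\{1+o(1)\}$.

If instead $\|f_{a,n}\|<1/\log n$, Bernstein's inequality bounds that probability by $2\exp(-u'^2\log n/3)$. This is at most $2\bar\Phi(u')$ for large $n$. Both cases give \eqref{pval}.

\subsection{Justification of the stepdown procedure}

The argument combines Holm's with the use of Markov's inequality in \cite{LR}. Let $K=M-k+1$, let $m_j$ be the number of true hypotheses for predictor $j$, and put $W=\sum_j\min(m_j,K)$. We may assume that $1\le W\le pM$.

Consider the first step at which a true hypothesis is rejected, either directly or by implication. Just before it, a predictor with no rejections still has $K$ hypotheses in the stepdown list. A predictor with rejections has had no false ones, so all $m_j$ of its true hypotheses are still in the list. The list therefore has at least $W$ members, and the current $p$-value is at most $\alpha/W$.

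Let $j$ be the predictor at this step. At least $k$ of its $p$-values are at most $\alpha/W$, and at least one of these belongs to a true hypothesis. Only $M-m_j$ of its hypotheses are false. So the number of its true hypotheses with $\pi_a\le\alpha/W$ is at least $\max(1,m_j-K+1)$.

Markov's inequality and \eqref{pval} now give
\[
\mathrm{FWER}\le P(\E^c)+\{1+o(1)\}\frac{\alpha}{W}\sum_j\frac{m_j}{\max(1,m_j-K+1)} .
\]
Each summand is at most $\min(m_j,K)$. Indeed, for $m_j\ge K$ this is the inequality $(K-1)(m_j-K)\ge0$. The sum is therefore at most $W$. Since $P(\E^c)\le C\alpha/n$, the first claim of Theorem \ref{t3} follows.

SMRT rejects a hypothesis directly only when its statistic, a positive multiple of $|\hat\beta_a|$, strictly exceeds a nonnegative critical value. Hypotheses rejected by implication have statistics at least as large. All its rejections therefore lie in $\hat\A$, and the case $k=1$ just proved gives the second claim.

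\subsection{Local power}

Write $f_a=f_a^\A$. Since $\Pi$ is onto, some $s\in\mathcal T_\A$ has $b_a=E(f_as)=1$. Hence $\sigma=\|f_a\|>0$.

Along any path with $E(f_as)=1$, Theorem \ref{t1}(ii) and Le Cam's third lemma show that $N^{1/2}\check\beta_a/\hat\sigma_a$ converges in law to $N(\tau/\sigma,1)$ under $P_{\tau/\sqrt n}$. By contiguity, the $k-1$ fixed nonzero effects of the same predictor have $p$-values below $\alpha/(pM)$ with probability tending to one. On that event our procedure rejects $H_a$ whenever $\pi_a\le\alpha/(pM)$. This proves Theorem \ref{t4}(i).

For (ii), use Theorem \ref{t2}(ii) to approximate $f_a/\sigma^2$ in $\mathcal T_\A$. After rescaling, we obtain $s$ with $E(f_as)=1$ and $\tau\|s\|\le\tau/\sigma+\epsilon$. Along its path, the log likelihood ratio of $P_{\tau/\sqrt n}^n$ to $P^n$ converges under $P$ to $N(-\tau^2\|s\|^2/2,\tau^2\|s\|^2)$.

Rejection of $H_a$ by any procedure in (ii) is a test of asymptotic level $\alpha$ at $P$. The Neyman--Pearson lemma bounds its limiting power by $\Phi\{\tau\|s\|-\bar\Phi^{-1}(\alpha)\}$, which completes the proof.

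\end{document}
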